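# UNIFORM CONVERGENCE OF DISCRETE BOUNDARY CONTROLS IN STATE CONSTRAINED CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Neumann boundary control of a semilinear Poisson equation in a convex polygon or polyhedron of $\mathbb R^N$. There are box constraints on the control and a strictly feasible upper bound on the state in the closed domain. The cost integrand is regular and strongly convex in the control. Linear finite elements and piecewise constant controls are used on quasi-uniform meshes. We prove that weakly* convergent discrete optimal controls converge uniformly, provided that the state constraint is inactive on edges and vertices and that the control bounds are inactive wherever the state touches its bound on the boundary. No second order optimality condition and no discrete maximum principle are needed. If a quadratic growth condition also holds, global discrete solutions converge in the maximum norm with every order less than $2/(N+1)$.

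## 1. Introduction

The purpose of this paper is to prove convergence in the maximum norm of discrete optimal boundary controls under pointwise state constraints. E. Casas and M. Mateos [4, Theorem 13] proved convergence in $L^2(\Gamma)$ for problems that are weakly stable on the left and strongly convex in the control. In dimension three their argument requires triangulations of nonnegative type.

We strengthen their conclusion for a subclass of their problems: the principal part is the Laplacian, the controls satisfy $\alpha\le u\le\beta$, the constraint is $y\le b$ in $\bar\Omega$ and is strictly feasible, and the data are moderately regular. Let $N=2$ or $3$, and let local solutions $u_h$ of the discrete problems converge weakly* to $\bar u$. On arbitrary quasi-uniform meshes we prove the following.

- The convergence is uniform on every compact subset of the open faces that contains no point where the state constraint and a control bound are both active (Theorem 2).
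- Suppose that there are no such points and that the state constraint is inactive on edges and vertices. Then the convergence is uniform on $\Gamma$, and $\bar u\in C^{0,\gamma}(\Gamma)$ for every $\gamma<1$ (Theorem 3).
- If, in addition, quadratic growth holds at $\bar u$ and the $u_h$ are global solutions, then $\|u_h-\bar u\|_{L^\infty(\Gamma)}=O(h^\theta)$ for every $\theta<2/(N+1)$ (Theorem 4).

The difficulty is that the discrete multipliers are sums of Dirac masses, which may lie on the boundary where the control acts. For $N=3$, a mass of size $h$ changes the control by an amount of order one on a few elements. Even an $L^2(\Gamma)$ error of order $h$ would give only boundedness through the inverse inequality. We exclude such peaks by studying $b-y$ along the normal through an active node. Its sign makes this function almost concave at the boundary, whereas a concentrated multiplier makes it convex. The second effect exceeds the discretization error by a logarithm.

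For distributed controls, $L^2$ error estimates were obtained by K. Deckelnick and M. Hinze [8], C. Meyer [14], and E. Casas, M. Mateos and B. Vexler [6]; see [1, 15] for semilinear equations. For Neumann controls, K. Krumbiegel, C. Meyer and A. Rösch [12] derived $L^2$ estimates with state constraints in an interior subdomain. Without state constraints, uniform convergence in the plane is due to E. Casas, M. Mateos and F. Tröltzsch [5]; see [16] for error estimates in polyhedra. We know of no published result on uniform convergence of boundary controls when the state constraint is active on the boundary.

Combining the sign of the slack at contact points with potential theory goes back to L. Caffarelli and A. Friedman [3]; see also [6]. The use of a nearest point of the support comes from the Evans–Vasilesco theorem [13], and the choice of an extremal scale is as in L. Simon [19].

Section 2 contains pointwise estimates for the discrete Green function and the state equation. Section 3 deals with the control problem. It treats first the optimality system, then uniform convergence, and finally Hölder and error estimates.

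## 2. Error estimates in the discretization of the state equation

We need pointwise estimates without logarithmic factors. We obtain them from the classical method of weighted norms, as in R. Rannacher and R. Scott [17], and from the interior estimates of A. Schatz and L. Wahlbin [18].

Let $\Omega\subset\mathbb R^N$, $N=2$ or $3$, be a bounded convex polygon or polyhedron with boundary $\Gamma$. Let $S$ be the set of its vertices if $N=2$, and the union of its closed edges if $N=3$. The *faces* are the components of $\Gamma\setminus S$. For $\varepsilon>0$ set
$$\Omega_\varepsilon=\{x\in\bar\Omega:\operatorname{dist}(x,S)\ge\varepsilon\},\qquad \Gamma_\varepsilon=\Gamma\cap\Omega_\varepsilon .$$
We choose $\varepsilon_1<\varepsilon/16$ so that balls of radius $4\varepsilon_1$ centred in $\Omega_{\varepsilon/4}$ meet at most one face. We fix $\gamma\in(1/2,1)$ and put
$$\kappa=\gamma\Big(2-\frac N2\Big),\qquad \lambda=\frac{3+\gamma}2\in(1+\gamma,2),\qquad p=\frac3{2-\gamma}\in(2,3).$$

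The triangulations of $\bar\Omega$ are conforming, shape regular and quasi-uniform. The space of continuous piecewise linear functions is $W_h$, with Lagrange interpolation $\Pi_h$. The space of functions constant on each boundary element is $U_h$, with $L^2(\Gamma)$ projection $P_h$. At a point common to several elements, a function of $U_h$ may be given any of the adjacent values.

Throughout, $h$ is small. The constants $c,C>0$ may depend on $\gamma$ and $\varepsilon$, but not on $h$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$.

Given numbers $\alpha<\beta$, let $K=\{u\in L^\infty(\Gamma):\alpha\le u\le\beta\}$. The state equation is
$$-\Delta y+y=f(x,y)\ \text{ in }\Omega,\qquad \partial_ny=u\ \text{ on }\Gamma. \tag{1}$$
Here $f$ is measurable in $x$ and $C^1$ in $y$, $f(\cdot,0)\in L^\infty(\Omega)$, and $f_y$ is bounded for bounded $y$. We assume $f_y\le1-a_0(x)$, where $0\le a_0\le1$ and $a_0\not\equiv0$. Equations $-\Delta y+a_0y=\tilde f(x,y)$ with $\tilde f$ nonincreasing in $y$ can be written in this way. The solution of (1) is $y_u$, and its Galerkin approximation in $W_h$ is $y_h(u)$.

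Let $a(z,v)=\int_\Omega(\nabla z\cdot\nabla v+zv)$, and let $R_h$ be the corresponding Ritz projection. We say that $z$ *has data* $(\psi,u)$ if $a(z,v)=\int_\Omega\psi v+\int_\Gamma uv$ for all $v\in H^1(\Omega)$. We use the following known results.

**(R1)** $\|z\|_{H^2(\Omega)}\le C(\|\psi\|+\|u\|_{H^{1/2}(\Gamma)})$; see [7, 11].

**(R2)** The form $a$ defines an isomorphism from $W^{1,r}(\Omega)$ onto $W^{1,r'}(\Omega)'$ for $1<r<\infty$; see [9]. Hence, for bounded $u$, the function $z$ is bounded if $\psi\in L^{p'}$, belongs to $C^{0,\kappa}(\bar\Omega)$ if $\psi\in L^2$, and belongs to $C^{0,\gamma}(\bar\Omega)$ if $\psi\in L^p$, with the corresponding estimates. In particular, $\{y_u:u\in K\}$ is bounded in $C^{0,\gamma}(\bar\Omega)$.

**(R3)** $\|\nabla V\|^2\le\|\operatorname{div}V\|^2+\|\operatorname{curl}V\|^2$ for $V\in H^1(\Omega)^N$ with $V\cdot n=0$; see [2, 11].

**(R4)** Let $v\in H^1\cap C$ and $v_h\in W_h$ satisfy $a(v-v_h,\cdot)=0$ on $W_h$. If $\xi\in\Omega_{\varepsilon/2}$, $Ch\le d\le\varepsilon_1$ and $B=B_d(\xi)\cap\Omega$, then
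$$|(v-v_h)(\xi)|\le C\log(d/h)\,\|v-\Pi_hv\|_{L^\infty(B)}+Cd^{-N/2}\|v-v_h\|_{L^2(B)}. \tag{2}$$
For interior balls this is the estimate of [18]. If the ball meets a face, reflect the mesh and extend both functions evenly. Galerkin orthogonality is preserved, as one sees by splitting a test function into its even and odd parts.

### 2.1. The Green function

Let $G$ and $G_h$ be the continuous and discrete Green functions of $a$. Both are symmetric. Let $\Phi(|x|)>0$ be the fundamental solution of $-\Delta+1$. On bounded intervals,
$$\Phi(2r)\ge c\Phi(r),\qquad \Phi(r)\ge cr^{2-N},\qquad r'\Phi(r')\ge c\,r\Phi(r)\ \text{ for } r'\ge r.$$

If $x\in\Omega_\varepsilon$ is within $2\varepsilon_1$ of a face and $x^*$ is its mirror image, then
$$G(x,\xi)=\Phi(|x-\xi|)+\Phi(|x^*-\xi|)+G_0(x,\xi). \tag{3}$$
Away from the faces the second term is omitted. The function $G_0(x,\cdot)$ and its derivatives with respect to $x$ are bounded in $H^2(\Omega)\cap C^{0,\gamma}(\bar\Omega)\cap C^2(\Omega_{\varepsilon/4})$. Indeed, subtracting the singular terms multiplied by an even cutoff leaves a function with data $(\psi,0)$, where $\psi$ is smooth in both variables.

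Given $x\in\bar\Omega$, take an element $T\ni x$. Take $\delta_x\in C_0^\infty(T)$ with $\int\delta_xv=v(x)$ for affine $v$ and $|D^k\delta_x|\le Ch^{-N-k}$. Let $g_x$ have data $(\delta_x,0)$, so that $R_hg_x=G_h(x,\cdot)$. Set
$$e_x=g_x-R_hg_x,\qquad \sigma(\xi)=(|\xi-x|^2+h^2)^{1/2}.$$

**Lemma 1.** *(i) For every $x\in\bar\Omega$,*
$$\|e_x\|+\|e_x\|_{L^1(\Gamma)}\le Ch^\kappa,\qquad \|G_h(x,\cdot)\|_{L^p(\Omega)}\le C.$$

*(ii) For $x\in\Omega_\varepsilon$ and $s=\lambda-2+N/2$, we have $\|\sigma^se_x\|+h\|\sigma^s\nabla e_x\|\le Ch^\lambda$.*

*Proof.* We drop the index $x$. By (R1) and the usual finite element estimates,
$$\|e\|+h\|e\|_{H^1(\Omega)}\le Ch^{2-N/2}. \tag{4}$$
We first prove that, for $0\le t\le2$,
$$\|\sigma^t\nabla e\|\le C\big(h\|\sigma^tD^2g\|+\|\sigma^{t-1}e\|\big). \tag{5}$$
Put $e_h=\Pi_hg-R_hg$. Galerkin orthogonality gives
$$\|\sigma^t\nabla e\|^2\le a\big(e,\sigma^{2t}(g-\Pi_hg)\big)+a\big(e,\sigma^{2t}e_h-\Pi_h(\sigma^{2t}e_h)\big)+C\|\sigma^t\nabla e\|\,\|\sigma^{t-1}e\|.$$
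On each element, $\sigma$ is comparable to a constant and
$$|D^2(\sigma^{2t}e_h)|\le C(\sigma^{2t-1}|\nabla e_h|+\sigma^{2t-2}|e_h|).$$
By the interpolation and inverse inequalities, the first two terms are therefore at most
$$C(\|\sigma^t\nabla e\|+\|\sigma^te\|)\,(h\|\sigma^tD^2g\|+\|\sigma^{t-1}e_h\|).$$
Since $\|\sigma^{t-1}e_h\|\le\|\sigma^{t-1}e\|+Ch\|\sigma^tD^2g\|$, (5) follows.

(i) Apply (R3) to $\sigma\nabla g$. Together with the Sobolev embedding, this gives
$$\|\sigma D^2g\|\le C(\|\sigma\delta_x\|+\|g\|_{H^1})\le C_\tau h^{1-N/2-\tau}\quad\text{for every }\tau>0.$$
Hence $\|\sigma\nabla e\|\le C_\tau h^{2-N/2-\tau}$ by (4) and (5). The trace inequality in $W^{1,1}(\Omega)$ yields
$$\int_\Gamma\sigma e^2\le C\|e\|(\|e\|+\|\sigma\nabla e\|).$$
Since $\int_\Gamma\sigma^{-1}\le C|\log h|$, the first assertion follows. Moreover, $e$ is bounded in $L^3(\Omega)$ by (4), and $g$ is bounded in $L^p(\Omega)$ by (R2) and duality. This proves the second assertion.

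(ii) Let $0\le t<N/2$. From (3) we get $\|\sigma^tD^2g\|\le Ch^{t-N/2}$.

If $z$ has data $(\sigma^{2t}e,0)$, then $\|\sigma^{-t}D^2z\|\le C\|\sigma^te\|$. Away from $x$ this is (R1). Near $x$, reflect $z$ evenly, multiply it by a cutoff, and apply the Calderón–Zygmund inequality with the weight $\sigma^{-2t}$, whose $A_2$ constant is independent of $h$ [20, Chapter V]. The lower order terms are controlled by $\|z\|_{H^2}$, because $\|\sigma^{-t}\|\le C$ and $H^2\subset L^\infty$.

Now $\|\sigma^te\|^2=a(e,z-\Pi_hz)$ implies
$$\|\sigma^te\|\le Ch\|\sigma^t\nabla e\|. \tag{6}$$
If $t\le1$, then (4), (5) and $\sigma\ge h$ give $\|\sigma^t\nabla e\|\le Ch^{t+1-N/2}$. If $1<t<N/2$, the same bound follows from (5), using (6) with exponent $t-1$. It remains to take $t=s$ and use (6) again. □

**Lemma 2.** *Let $E=G-G_h$ and $x\in\Omega_\varepsilon$. For $\xi\in\Omega_{\varepsilon/2}$ and $r=|x-\xi|$,*
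$$|E(x,\xi)|\le Ch^{2-N}\begin{cases}(h/r)^{N-2+\lambda}&\text{if } r\ge h,\\ (h/r)^{(N-1)/2}&\text{if } r\le h.\end{cases} \tag{7}$$
*Moreover,*
$$\|E(x,\cdot)\|_{L^\infty(\bar\Omega\setminus\Omega_{\varepsilon/2})}\le Ch^\kappa,\qquad \|E(x,\cdot)\|_{L^1(\Gamma\setminus\Gamma_{\varepsilon/2})}\le Ch^{1+\gamma/2}, \tag{8}$$
$$\|E(x,\cdot)\|_{L^1(\Omega)}\le Ch^\lambda,\qquad \|E(x,\cdot)\|_{L^{p'}(\Omega)}\le Ch^\gamma, \tag{9}$$
$$\int_\Gamma|E(x,\cdot)|\le Ch,\qquad \int_{\Gamma_{\varepsilon/2}}\sigma^\gamma|E(x,\cdot)|\le Ch^{1+\gamma}. \tag{10}$$

*Proof.* We have $g_x(\xi)=\int G(x',\xi)\delta_x(x')\,dx'$. For $r\ge2h$, (3) and Taylor's formula give $|G(x,\xi)-g_x(\xi)|\le Ch^2r^{-N}$. For $r\le2h$, direct integration gives the second bound of (7); when $N=2$ one uses $\int\delta_x=1$. Thus $G(x,\cdot)-g_x$ satisfies (7)–(9), and it suffices to prove the same bounds for $e_x$.

On each element,
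$$\|e_x\|_{L^\infty(T)}\le Ch^{-N/2}\big(\|e_x\|_{L^2(T)}+h^2\|D^2g_x\|_{L^2(T)}\big).$$
With (4), this proves (7) for $r\le Ch$. With Lemma 1(ii), it gives $|e_x|\le Ch^{\lambda-N/2}\le Ch^\kappa$ outside $\Omega_{\varepsilon/2}$.

For $r\ge Ch$, use (2) with $d=\min(r/2,\varepsilon_1)$:
$$|e_x(\xi)|\le C\log(r/h)h^2r^{-N}+Cr^{-N/2-s}h^\lambda\le Ch^\lambda r^{2-N-\lambda}.$$
The trace inequality $\|v\|_{L^2(\Gamma)}^2\le C\|v\|\|v\|_{H^1}$ gives $\|\sigma^se_x\|_{L^2(\Gamma)}\le Ch^{\lambda-1/2}=Ch^{1+\gamma/2}$. This completes (8).

Hölder's inequality and Lemma 1(ii) give (9); for $N=2$, its second bound follows already from (4). Finally, (10) is obtained by integrating (7), since $\lambda>1+\gamma$, and using (8). □

### 2.2. The semilinear equation

For $M\ge1$, we write $u\in\mathcal C_h(M)$ if there is a function $v$ with
$$\|v\|_{C^{0,\gamma}(\Gamma)}\le M,\qquad |u-v|\le Mh^\gamma\ \text{ on }\Gamma_{\varepsilon/2},\qquad |u-v|\le Mh^\kappa\ \text{ on }\Gamma .$$

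**Theorem 1.** *For every $u\in K$,*
$$\|y_u-y_h(u)\|_{L^\infty(\Omega)}\le Ch^\kappa,\qquad \|y_u-y_h(u)\|_{L^\infty(\Omega_\varepsilon)}\le Ch. \tag{11}$$
*If also $u\in\mathcal C_h(M)$, then*
$$\|y_u-y_h(u)\|_{L^\infty(\Omega_\varepsilon)}\le CMh^{1+\gamma}. \tag{12}$$

*Proof.* Let $z$ have data $(\psi,u)$. Then
$$\int\delta_x(z-R_hz)=\int_\Omega\psi e_x+\int_\Gamma ue_x,\qquad (z-R_hz)(x)=\int_\Omega\psi E(x,\cdot)+\int_\Gamma uE(x,\cdot).$$
Lemmas 1 and 2 and (R2) yield
$$\begin{aligned}\|z-R_hz\|_{L^\infty(\Omega)}&\le Ch^\kappa(\|\psi\|+\|u\|_{L^\infty(\Gamma)}),\\ \|z-R_hz\|_{L^\infty(\Omega_\varepsilon)}&\le Ch^\gamma(\|\psi\|_{L^p(\Omega)}+\|u\|_{L^\infty(\Gamma)}).\end{aligned} \tag{13}$$
For bounded $\psi$, (9) and (10) show that the error in $\Omega_\varepsilon$ is $O(h)$.

Now let $|\psi|\le M$ and $u\in\mathcal C_h(M)$. Given $x\in\Omega_\varepsilon$, let $\bar x$ be a nearest point of $\Gamma$. Let $\chi$ be a cutoff supported in $B_{\varepsilon_1}(x)$ and equal to one on $B_{\varepsilon_1/2}(x)$. Set $m=v+\chi(v(\bar x)-v)$. By (8)–(10) and $\kappa\ge\gamma/2$,
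$$\int_\Omega|\psi E(x,\cdot)|+\int_\Gamma|(u-m)E(x,\cdot)|\le CMh^{1+\gamma}.$$
The function with data $(0,m)$ has $H^2$ norm at most $CM$, since $C^{0,\gamma}(\Gamma)\subset H^{1/2}(\Gamma)$. Its $C^2$ norm near $x$ is at most $CM$, since $m$ is constant there. By (2), its Ritz error at $x$ is at most $CMh^2|\log h|$. Hence $|(z-R_hz)(x)|\le CMh^{1+\gamma}$.

We also record an energy estimate. Duality and the trace inequality show that data $(0,u-v)$ produce an $H^1$ error at most $Ch^{1/2}\|u-v\|_{L^2(\Gamma)}$. Together with (R1), this gives
$$\|z-R_hz\|_{H^1(\Omega)}\le CM(h+h^{1/2+\kappa})\le CMh^\gamma. \tag{14}$$

All these estimates apply to $z=y_u$. Suppose first that $f_y$ is bounded, and put $d_h=y_h(u)-R_hy_u$. Then
$$a(d_h,v_h)=\int_\Omega c_0\,(y_h(u)-y_u)v_h\qquad\forall v_h\in W_h,$$
where $c_0\le1-a_0$ is a bounded difference quotient of $f$. Coercivity gives $\|d_h\|_{H^1}\le C\|y_u-R_hy_u\|$. From (R2) and (13) we get $\|d_h\|_{L^\infty}\le C\|y_h(u)-y_u\|$. Therefore
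$$\|d_h\|_{H^1(\Omega)}+\|d_h\|_{L^\infty(\Omega)}\le Ch\|y_u-R_hy_u\|_{H^1(\Omega)}. \tag{15}$$
This proves (11) and (12).

In general, truncate $f$ at the level $1+\sup_{u\in K}\|y_u\|_{L^\infty}$, as in [4, Theorem 2]. By (11), the truncation is inactive for small $h$. □

**Remark 1.** By the same proof, the first estimate of (13) holds for the operator $-\Delta+1-c_0$, uniformly for $c_0\le1-a_0$ in bounded sets of $L^\infty(\Omega)$.

## 3. Numerical approximation of the boundary control problem

We consider
$$(\mathrm P)\qquad \min J(u)=\int_\Gamma\ell(x,y_u,u),\qquad u\in K,\quad y_u\le b\ \text{ in }\bar\Omega,$$
under the following assumptions.

1. The function $\ell$ is continuous on $\Gamma\times\mathbb R^2$, and $\ell_y$ and $\ell_u$ are locally Lipschitz in $(x,y,u)$. The derivative $\ell_{uu}$ is continuous and $\ell_{uu}\ge\nu>0$.
2. $b\in W^{2,\infty}(\Omega)$.
3. The state of the constant control $\alpha$ satisfies $y_\alpha<b$ in $\bar\Omega$.

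Since $y_u$ increases with $u$, the last assumption is the condition $\delta>\delta_0$ of [4]. The discrete problem is
$$(\mathrm P_h)\qquad \min J_h(u_h)=\int_\Gamma\ell(x,y_h(u_h),u_h),\qquad u_h\in K\cap U_h,\quad y_h(u_h)\le b\ \text{ at every node}.$$

Let $u\in K$, and let $z$ solve $-\Delta z+z-c_0z=0$, $\partial_nz=u-\alpha$, with $c_0$ as in Remark 1. Then $z\ge0$. The weak Harnack inequality [10, Theorem 8.18], extended to the boundary by Lipschitz reflection, gives $\min z\ge c\|z\|_{L^1(\Omega)}$. Testing the equation with $1$, we obtain
$$z\ge c\int_\Gamma(u-\alpha)\quad\text{in }\bar\Omega. \tag{16}$$
Taking for $c_0$ a difference quotient of $f$, we deduce that
$$y_{(1-t)u+t\alpha}\le y_u-ct\int_\Gamma(u-\alpha),\qquad 0\le t\le1. \tag{17}$$

By (17) and assumption 3, (P) is weakly stable on the left in the sense of [4]. The mesh sign condition enters the proof of [4, Theorem 13] only through the uniform convergence of the states, which (11) provides. Hence $(\mathrm P_h)$ has solutions for small $h$, and their weak* accumulation points solve (P).

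*From now on, $h$ runs through a sequence tending to zero, $u_h$ is a local solution of $(\mathrm P_h)$, and $u_h\to\bar u$ weakly\* in $L^\infty(\Gamma)$.* We write
$$y_h=y_h(u_h),\qquad y^h=y_{u_h},\qquad \bar y=y_{\bar u},\qquad Z=\{x\in\bar\Omega:\bar y(x)=b(x)\}.$$
By compactness and (11), both $y^h$ and $y_h$ converge uniformly to $\bar y$.

### 3.1. The optimality system

**Lemma 3.** *There are measures $\mu_h\ge0$, supported on the active nodes and of uniformly bounded mass, and functions $\theta^h$, bounded in $C^{0,\gamma}(\bar\Omega)$, such that*
$$\varphi_h=\int G_h(\cdot,\xi)\,d\mu_h(\xi)+R_h\theta^h \tag{18}$$
*satisfies*
$$\int_\Gamma(\ell_u(x,y_h,u_h)+\varphi_h)(v_h-u_h)\ge0\qquad\forall v_h\in K\cap U_h. \tag{19}$$
*Moreover, $|\theta^h-R_h\theta^h|$ is at most $Ch^\kappa$ in $\bar\Omega$ and at most $Ch^\gamma$ in $\Omega_\varepsilon$.*

*Proof.* If $\bar u\equiv\alpha$, no node is active for small $h$, and we take $\mu_h=0$. Otherwise, by (16) and Remark 1, the derivative $z_h$ of the discrete state in the direction $u_h-\alpha$ satisfies $z_h\ge c>0$. This is a constraint qualification.

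In both cases the Karush–Kuhn–Tucker theorem gives (19), where $\varphi_h\in W_h$ solves
$$a(\varphi_h,v_h)=\int_\Omega f_y(x,y_h)\varphi_hv_h+\int_\Gamma\ell_y(x,y_h,u_h)v_h+\int v_h\,d\mu_h\qquad\forall v_h\in W_h.$$
Testing this equation with $z_h$, and (19) with $\alpha$, gives $\int z_h\,d\mu_h\le C$. So the masses are bounded.

Next, test with the solution of the discrete linearized equation with source $\varphi_h$. By Remark 1 its maximum norm is at most $C\|\varphi_h\|$, and hence $\|\varphi_h\|\le C$.

Let $\theta^h$ have data $(f_y\varphi_h,\ell_y)$. Then (18) holds. By (13) and Lemma 1(i), $\varphi_h$ is bounded in $L^p(\Omega)$. The assertions on $\theta^h$ now follow from (R2) and (13). □

Let $H(x,y,\varphi)$ be the minimizer of $t\mapsto\ell(x,y,t)+\varphi t$ on $[\alpha,\beta]$. For bounded $y$, the function $H$ is Lipschitz, nonincreasing in $\varphi$, and equal to $\alpha$ for large $\varphi$. We set $H(x,y,+\infty)=\alpha$.

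Inequality (19) holds separately on each boundary element. Hence strong convexity and (11) give
$$|u_h-H(\cdot,y^h,P_h\varphi_h)|\le Ch^\gamma\ \text{ on }\Gamma_\varepsilon,\qquad |u_h-H(\cdot,y^h,P_h\varphi_h)|\le Ch^\kappa\ \text{ on }\Gamma. \tag{20}$$

For $x\in\Gamma$ write $G(x,\xi)=2\Phi(|x-\xi|)+G_0(x,\xi)$, in agreement with (3). Define
$$\Psi_h(x)=\int\big[2\Phi(|x-\xi|+h)+G_0(x,\xi)\big]d\mu_h(\xi)+\theta^h(x),$$
$$I_h(x)=h\int(|x-\xi|+h)^{1-N}d\mu_h(\xi).$$
Averaging (3), (7) and (8) over a boundary element, we obtain
$$|P_h\varphi_h-\Psi_h|\le C(h^\kappa+I_h)\quad\text{on }\Gamma_\varepsilon. \tag{21}$$
Here $h^\kappa$ can be replaced by $h^\gamma$ if the supports of the $\mu_h$ stay away from $S$.

**Lemma 4.** *The control $\bar u$ has a representative for which every $x\in\Gamma\setminus S$ is a Lebesgue point. Along any subsequence with $\mu_h\to\bar\mu$ weakly\* and $\theta^h\to\bar\theta$ uniformly, it is given by*
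$$\bar u(x)=H(x,\bar y(x),\bar\varphi(x)),\qquad \bar\varphi(x)=\int G(x,\xi)\,d\bar\mu(\xi)+\bar\theta(x)\in(-\infty,+\infty].$$

*Proof.* The map $\xi\mapsto\Phi(|\cdot-\xi|)$ is continuous with values in $L^1(\Gamma)$, and $\|I_h\|_{L^1(\Gamma)}\to0$. Thus (21) gives $P_h\varphi_h\to\bar\varphi$ in $L^1(\Gamma_\varepsilon)$ for every $\varepsilon$. By (20), the formula for $\bar u$ holds almost everywhere.

If $\bar\varphi(x_0)=+\infty$, Fatou's lemma shows that the formula gives $\alpha$ near $x_0$. Otherwise, note that the mean of $\Phi(|\cdot-\xi|)$ over a boundary disc centred at $x_0$ is at most $C\Phi(|x_0-\xi|)$. By dominated convergence, $x_0$ is a Lebesgue point of $\bar\varphi$, and therefore of $\bar u$. □

We always use this representative. Its Lebesgue property shows that it does not depend on the subsequence.

The slack $w_h=b-y^h$ satisfies
$$w_h\ge-\eta\ \text{ in }\Omega_\varepsilon,\qquad w_h\le\eta\ \text{ on }\Omega_\varepsilon\cap\operatorname{supp}\mu_h, \tag{22}$$
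where $\eta=\|y^h-y_h\|_{L^\infty(\Omega_\varepsilon)}+Ch^2\le Ch$. The next lemma allows us to exploit this.

Near a face we use coordinates in which the face lies in $\{x_N=0\}$ and $\Omega\subset\{x_N>0\}$. We denote by $D_r(x)$ the discs of this hyperplane. Let $\Phi_0$ be the fundamental solution of $-\Delta$, and let $\pi_t(\xi)=c_Nt(|\xi|^2+t^2)^{-N/2}$ be the Poisson kernel.

**Lemma 5.** *Let $x\in\Gamma_\varepsilon$ and $u\in K$. Put $w=b-y_u$, $F=u-\partial_nb$ and $W(t)=w(x+te_N)$. Let $0\le\chi\le1$ be a cutoff supported in $D_{\varepsilon_1}(x)$ and equal to one on $D_{\varepsilon_1/2}(x)$. For $0<t\le T\le\varepsilon_1/4$,*
$$W'(t)=\int\pi_t(\xi-x)\chi(\xi)F(\xi)\,d\xi+O(t^\gamma). \tag{23}$$
*If $w\ge-\eta$ on $D_{\varepsilon_1}(x)$, with $0\le\eta\le1$, then*
$$\frac{W(t)+\eta}t\ge\frac{W(T)+\eta}T-CT^\gamma. \tag{24}$$

*Proof.* The functions $w$ and $\Delta w$ are uniformly bounded, and $\partial_Nw=F$ on the face. Subtract from $w$ the single layer potential $-2\int\chi F\,\Phi_0(|\cdot-\xi|)\,d\xi$, whose derivative along the normal is the integral in (23). The difference has bounded Laplacian and zero Neumann data near $x$. By reflection and the interior $W^{2,r}$ estimates, it is bounded in $C^{1,\gamma}$. This proves (23).

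Similarly, subtract from $w+\eta$ the Poisson integral of $\chi(w+\eta)\ge0$. The difference vanishes on the face near $x$ and is bounded in $C^{1,\gamma}$. Since $\pi_t/t$ decreases in $t$, (24) follows. □

### 3.2. Uniform convergence

**Theorem 2.** *Let $x_0\in\Gamma\setminus S$, and suppose that $x_0\notin Z$ or $\alpha<\bar u(x_0)<\beta$. Then $\bar u$ is continuous at $x_0$, and $u_h(x_h)\to\bar u(x_0)$ whenever $x_h\to x_0$ in $\Gamma$. Consequently $u_h\to\bar u$ uniformly on every compact set of such points.*

*Proof.* It suffices to prove that $P_h\varphi_h(x_h)\to\bar\varphi(x_0)$ along suitable subsequences as in Lemma 4. Indeed, (20) then gives $u_h(x_h)\to\bar u(x_0)$. This means that $|u_h-\bar u(x_0)|$ is eventually as small as we wish on a fixed neighbourhood of $x_0$. The weak* limit inherits this bound, which proves continuity.

If the supports of the $\mu_h$ stay away from $x_0$, the claim follows from (21). So let $z=z_h$ be a point of $\operatorname{supp}\mu_h$ nearest to $x_h$, and assume that $z\to x_0$. Then $x_0\in Z$. Hence $\alpha<\bar u(x_0)<\beta$, and $\bar\varphi(x_0)$ is finite.

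Choose $\varepsilon$ with $x_0\in\Omega_{2\varepsilon}$. Let $z'$ be the projection of $z$ on the face, and set
$$s=|x_h-z|+h,\qquad q=\bar u(x_0)-\partial_nb(x_0).$$
Fix $\tau>0$ and a large number $L$. The constants below are independent of both.

*Step 1: an upper bound.* Apply (23) to $\bar u$ at the Lebesgue point $x_0$. It gives $(b-\bar y)(x_0+Te_N)/T\to q$ as $T\to0$.

Now let $W$ and $F$ be as in Lemma 5 for $u_h$ at $z'$. Fix a small $T$ in (24) and use the uniform convergence of the states. For small $h$ we obtain
$$W(t)\ge(q-\tau)t-Ch\qquad\text{for } t\le T.$$
Also $|W'|\le C$ by (23), and $W(z_N)\le Ch$ by (22), with $z_N\le s$. Hence $W(0)\le Cs$, and
$$\int_0^{Ls}(q-W'(t))\,dt\le Cs+\tau Ls. \tag{25}$$

*Step 2: the local potential.* Let $0\le\zeta\le1$ be a continuous cutoff equal to one near $x_0$. Choose its support so small that $2\int\zeta\,\Phi(|x_0-\xi|)\,d\bar\mu<\tau/2$. Define
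$$U(x)=2\int\zeta\,\Phi(|x-\xi|+h)\,d\mu_h,\qquad I(x)=h\int\zeta\,(|x-\xi|+h)^{1-N}d\mu_h,$$
$$\Lambda(r)=\int\zeta\,\Phi(|z'-\xi|+r)\,d\mu_h.$$
The remaining part of $\Psi_h$ converges uniformly near $x_0$ to a continuous function. By (21), there is $r_0>0$, depending on $\tau$, such that for small $h$
$$|P_h\varphi_h-\bar\varphi(x_0)-U|\le\tau+CI\quad\text{on }D_{2r_0}(x_0). \tag{26}$$
The choice of $z$ gives $|z'-\xi|+s\le3(|x_h-\xi|+h)$ on $\operatorname{supp}\mu_h$. Therefore
$$|P_h\varphi_h(x_h)-\bar\varphi(x_0)|\le\tau+C\Lambda(s). \tag{27}$$

For $h\le r\le r_0$ we have $U\ge c\Lambda(r)$ on $D_r(z')$. Treating separately $|\xi-z'|\le2r$ and $|\xi-z'|>2r$, we also find
$$\frac1{|D_r|}\int_{D_r(z')}I\le C\,\frac hr\,\log\frac{2r}h\;\Lambda(r). \tag{28}$$

*Step 3: a lower bound.* Set $\Theta(t)=\bar u(x_0)-H(x_0,\bar y(x_0),\bar\varphi(x_0)+t)$. This function is bounded, Lipschitz and nondecreasing, and $\Theta(0)=0$. Since the control bounds are inactive at $x_0$, we have $\Theta(t)\ge c\min(1,t)$ for $t\ge0$.

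Decreasing $r_0$ if necessary, we obtain from (20) and (26) that, on $D_r(z')$,
$$q-F\ge\Theta\big(c\Lambda(r)-CI\big)-C\tau\ge\min(1,\Lambda(r))\Big(c'-C'\frac I{\Lambda(r)}\Big)-C\tau .$$
The last inequality is clear where $CI\le c\Lambda(r)/2$. Elsewhere it follows from $\Theta(-CI)\ge-C\min(1,I)$.

Let $X(r)$ be the mean of $q-\chi F$ over $D_r(z')$, and put $m=\min(1,\Lambda(s))$. The properties of $\Phi$ give $r\Lambda(r)\ge cs\Lambda(s)$ for $r\ge s$. By (28), there is a constant $L_0\ge1$ such that
$$X(r)\ge c\,m\,s/r-C\tau\qquad\text{for } L_0s\le r\le r_0.$$
For all other $r$ we have $X(r)\ge-C$.

Integration by parts in the radius gives
$$\int\pi_t(\xi-z')(q-\chi F)\,d\xi=\int_0^\infty X(t\rho)\,\omega(\rho)\,d\rho,$$
where $\omega(\rho)=c_N'\rho^N(1+\rho^2)^{-1-N/2}$ is a probability density. Keep the positive contribution of $1\le\rho\le2$ and use (23). For $L_0s\le t\le Ls$ this yields
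$$q-W'(t)\ge c\,m\,\frac st-C\tau-C\Big(\frac{L_0s}t\Big)^{N+1}-C\frac t{r_0}-Ct^\gamma .$$
For $t\le L_0s$ we have $q-W'(t)\ge-C$. Insert these bounds in (25), divide by $s$, and use $s\to0$:
$$\limsup_{h\to0}\,\min(1,\Lambda(s))\le\frac{C(1+\tau L)}{\log(L/L_0)} .$$
Take $\tau=1/L$, use (27), and let $L\to\infty$. This proves the claim. □

### 3.3. Hölder estimates and error estimates

We now assume

**(H)** $Z\cap S=\emptyset$, and $\alpha<\bar u(x)<\beta$ for every $x\in Z\cap\Gamma$.

The set $Z$ is otherwise arbitrary, and strict complementarity is not required. Fix $\varepsilon$ with $Z\subset\Omega_{3\varepsilon}$. Then $\operatorname{supp}\mu_h\subset\Omega_{2\varepsilon}$ for small $h$.

**Lemma 6.** *Under (H), the numbers*
$$M_h=1+\sup\big\{r^{2-N-\gamma}\mu_h(B_r(x)):x\in\Gamma,\ r\ge h\big\}$$
*are bounded, and $u_h\in\mathcal C_h(CM_h)$.*

*Proof.* Write $M=M_h$.

*Step 1: estimates in terms of $M$.* Summation over dyadic annuli gives, for $x\in\Gamma$ and $t\ge h$,
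$$\int t\,(|x-\xi|+t)^{1-N}d\mu_h(\xi)\le CMt^\gamma. \tag{29}$$
In particular $I_h\le CMh^\gamma$.

We also have $|\Psi_h(x)-\Psi_h(x')|\le CMd^\gamma$ on $\Gamma$, where $d=|x-x'|$. Consider first the term containing $\Phi$. If $d\le h$, or on the set $|\xi-x|\ge2d$, use the mean value theorem and (29). In the remaining case, subtract $\Phi(d)$ from both kernels and sum over dyadic annuli around $x$ and $x'$. The term containing $G_0$ is uniformly Hölder continuous by (3); near $S$ we use (3) with pole $\xi$.

Take $v=H(\cdot,y^h,\Psi_h)$. On $\Gamma_{\varepsilon/2}$, (20) and (21) give $|u_h-v|\le CMh^\gamma$. On the rest of $\Gamma$, (20) and (8) with pole $\xi$ give $|u_h-v|\le Ch^\kappa$. Thus $u_h\in\mathcal C_h(CM)$. By (12), the number $\eta$ in (22) satisfies
$$\eta\le CMh^{1+\gamma}.$$

*Step 2: an extremal scale.* Suppose that $M\to\infty$ along a subsequence. Choose $x\in\Gamma$ and $s\ge h$ with
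$$\mu_h(B_s(x))\ge\tfrac12Ms^{N-2+\gamma}. \tag{30}$$
Since the masses are bounded, $s\to0$. Take $z\in B_s(x)\cap\operatorname{supp}\mu_h$. We may assume that $z\to x_0\in Z\cap\Gamma$. Let $z'$ be the projection of $z$ on the face, and use Lemma 5 for $u_h$ at $z'$.

The constant $L_0\ge2$ will be fixed in Step 3, independently of $L>L_0$. By Step 1 and (23),
$$W(t)=W(0)+F(z')t+O(Ms^{1+\gamma})\qquad\text{for }0\le t\le2L_0s.$$
We know that $W(z_N)\le\eta$, $W(2s)\ge-\eta$ and $z_N\le s$. These imply first $F(z')\ge-CMs^\gamma$, and then $W(0)\le CMs^{1+\gamma}$.

Put $Q(t)=2W(t)-W(2t)$. We have just shown that $Q(L_0s)\le CMs^{1+\gamma}$. By (24), $Q(Ls)\ge-\eta-C(Ls)^{1+\gamma}$. Therefore
$$2\int_{L_0s}^{Ls}\big(W'(2t)-W'(t)\big)dt=Q(L_0s)-Q(Ls)\le CMs^{1+\gamma}+C(Ls)^{1+\gamma}. \tag{31}$$

*Step 3: the effect of the multiplier.* For $2h\le t\le Ls$, set $k=(\pi_{2t}-\pi_t)(\cdot-z')\chi$. Then
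$$|k(x')|+(|x'-z'|+t)|\nabla k(x')|\le Ct(|x'-z'|+t)^{-N},\qquad \int k=O(t).$$
Consequently $|\int kv|\le Ct^\gamma\|v\|_{C^{0,\gamma}}$ for every Hölder function $v$.

Fix $\xi=(\xi',\xi_N)\in\operatorname{supp}\mu_h$ and put $R=|\xi-z'|+t$. On the support of $k$, the function $G(\cdot,\xi)-2\Phi_0(|\cdot-\xi|)$ is uniformly Lipschitz. The Poisson integral of $\Phi_0(|\cdot-\xi|)$ is $\Phi_0(|\cdot-\xi^*|)$, and removing $\chi$ changes the integral by $O(t)$. Hence
$$-\int kG(\cdot,\xi)=c_N\int_t^{2t}\frac{(\rho+\xi_N)\,d\rho}{\big(|\xi'-z'|^2+(\rho+\xi_N)^2\big)^{N/2}}+O(t^\gamma)\ge ct^2R^{-N}-Ct^\gamma .$$

To pass to the discrete kernel, write
$$\int k\,(P_hG_h-G)=-\int(P_hk)E+\int(P_hk-k)(G-P_hG),$$
where the second argument of every kernel is $\xi$. On a boundary element containing $x'$, the mean of $|G-P_hG|$ is at most $Ch(|x'-\xi|+h)^{1-N}$. Moreover, $|P_hk-k|\le Cht(|x'-z'|+t)^{-N-1}$.

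In the region $|x'-\xi|\le R/2$ we have $|x'-z'|+t\ge R/2$. By (10), this region contributes at most
$$ChtR^{-N}+Ch^2tR^{-N-1}\log(2R/h)\le ChtR^{-N}.$$
By (7), the complementary region contributes at most
$$Ch^\lambda R^{2-N-\lambda}+C(h/t)hR^{1-N}\le C(h/t)^\lambda tR^{1-N}.$$

Fix $L_0$ so large that $ChtR^{-N}\le\frac c2t^2R^{-N}$ for $t\ge L_0h$. Integrate with respect to $\mu_h$, and use (18), (29) and (30). The term $R_h\theta^h$ contributes $O(t^\gamma)$ by Lemma 3. Since $N\le3$, we obtain for $L_0s\le t\le Ls$
$$-\int kP_h\varphi_h\ge cMs^\gamma\frac st-CM\Big(\frac ht\Big)^\lambda t^\gamma-Ct^\gamma. \tag{32}$$

*Step 4: conclusion.* Let $\tau>0$ and $\nu_0=\ell_{uu}(x_0,\bar y(x_0),\bar u(x_0))$. By Theorem 2 and (H), there is a fixed disc around $x_0$ on which $u_h$ is eventually as close to $\bar u(x_0)$ as we wish. In particular, it lies strictly between the bounds there.

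On this disc, (19) becomes $P_h\varphi_h=-P_h\ell_u(\cdot,y_h,u_h)$. The continuity of $\ell_{uu}$ and Step 1 show that, if the disc is small enough,
$$F=A-\nu_0^{-1}P_h\varphi_h+\varrho,\qquad |\varrho(x')|\le(\tau M+C)(|x'-z'|+h)^\gamma,$$
where $A$ is a bounded constant.

On the rest of the support of $k$, define $\varrho$ by the same identity. There it is bounded in $L^1$ by (21), while $|k|\le C_\tau t$. By (23),
$$W'(2t)-W'(t)\ge-\nu_0^{-1}\int kP_h\varphi_h-(C\tau M+C_\tau)t^\gamma .$$

Insert this and (32) into (31). Since $\lambda>1+\gamma$, we have $\int_s^\infty(h/t)^\lambda t^\gamma dt\le Cs^{1+\gamma}$. Dividing by $Ms^{1+\gamma}$ and letting $M\to\infty$, we arrive at
$$c\log(L/L_0)\le C+C\tau L^{1+\gamma},$$
with constants independent of $L$ and $\tau$. This is false for $\tau=L^{-2}$ and $L$ large. □

**Theorem 3.** *Assume (H). Then $\bar u\in C^{0,\gamma}(\Gamma)$ for every $\gamma<1$, and*
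$$\lim_{h\to0}\|u_h-\bar u\|_{L^\infty(\Gamma)}=0.$$
*Moreover, for $1/2<\gamma<1$ and $\kappa=\gamma(2-N/2)$,*
$$\|u_h-\bar u\|_{L^\infty(\Gamma)}\le C\Big(h^\kappa+\|u_h-\bar u\|_{L^2(\Gamma)}^{\frac{2\gamma}{2\gamma+N-1}}\Big). \tag{33}$$

*Proof.* By Lemma 6, $u_h$ differs by $O(h^\kappa)$ from a sequence bounded in $C^{0,\gamma}(\Gamma)$. The Arzelà–Ascoli theorem and the weak* convergence prove the first two assertions.

Comparing $(u_h-\bar u)(x)$ with its mean over $\Gamma\cap B_r(x)$, we get
$$|(u_h-\bar u)(x)|\le C\big(h^\kappa+r^\gamma+r^{-(N-1)/2}\|u_h-\bar u\|_{L^2(\Gamma)}\big).$$
Optimizing in $r$ gives (33). □

To obtain an order of convergence, we combine (33) with the usual construction of admissible controls from a Slater point; compare [14, 15].

**Theorem 4.** *Assume (H). Suppose that*
$$J(u)\ge J(\bar u)+c\|u-\bar u\|^2_{L^2(\Gamma)}$$
*for all controls admissible for (P) in an $L^2(\Gamma)$ ball around $\bar u$. Suppose also that $u_h$ minimizes $J_h$ among the controls admissible for $(\mathrm P_h)$ in that ball, as global solutions do. Then*
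$$\|u_h-\bar u\|_{L^\infty(\Gamma)}\le C_\theta h^\theta\qquad\text{for every }\theta<\frac2{N+1}.$$

*Proof.* By (33), and since $\gamma$ may be taken arbitrarily close to one, it suffices to prove $\|u_h-\bar u\|_{L^2(\Gamma)}\le Ch^\gamma$.

Let $u\in K\cap\mathcal C_h(C)$. Then $m=\ell_y(\cdot,y_u,u)$ belongs to $\mathcal C_h(C')$. If $z$ has data $(0,m)$, (14) gives
$$\Big|\int_\Gamma m\,(y_u-R_hy_u)\Big|=|a(z-R_hz,y_u-R_hy_u)|\le Ch^{2\gamma}.$$
Taylor's formula, (14) and (15) now yield
$$|J_h(u)-J(u)|\le Ch^{2\gamma}. \tag{34}$$

Next let $r=P_h\bar u-\bar u$ and $d=y_{P_h\bar u}-\bar y$. Both are uniformly $O(h^\gamma)$. The function $d$ solves $-\Delta d+d-c_0d=0$, $\partial_nd=r$, with $c_0$ as in Remark 1. Note that $\int_\Gamma rv=\int_\Gamma r(v-P_hv)$ for every $v$. We apply this identity to three functions $v$.

- The adjoint solution with source $d$ has $H^2$ norm at most $C\|d\|$. This gives $\|d\|\le Ch^{1+\gamma}$.
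- The adjoint solution with Neumann data $\ell_y(\cdot,\bar y,\bar u)$ is bounded in $C^{0,\gamma}$. This gives $|\int_\Gamma\ell_y(\cdot,\bar y,\bar u)\,d|\le Ch^{2\gamma}$.
- For $x\in\Omega_\varepsilon$, (3) gives $\|G(x,\cdot)-P_hG(x,\cdot)\|_{L^1(\Gamma)}\le Ch^\gamma$. Hence $|d(x)|\le C(\|d\|+h^{2\gamma})\le Ch^{2\gamma}$.

Since $\ell_u(\cdot,\bar y,\bar u)\in C^{0,\gamma}(\Gamma)$, the same identity and Taylor's formula show that $J(P_h\bar u)\le J(\bar u)+Ch^{2\gamma}$.

Let $t=C_1h^{2\gamma}$ with $C_1$ large, or $t=0$ if $Z=\emptyset$. Define
$$\tilde u_h=(1-t)P_h\bar u+t\alpha,\qquad \hat u_h=(1-t)u_h+t\alpha.$$
For small $h$, the control $\tilde u_h$ is admissible for $(\mathrm P_h)$, and $\hat u_h$ is admissible for (P). In $\Omega_\varepsilon$ this follows from (12), (17) and the bound for $d$. Outside $\Omega_\varepsilon$ the constraint is uniformly inactive. Both controls lie in the given ball. Using (34) twice, we conclude that
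$$\begin{aligned}c\|\hat u_h-\bar u\|^2_{L^2(\Gamma)}&\le J_h(u_h)-J(\bar u)+Ch^{2\gamma}\\ &\le J_h(\tilde u_h)-J(\bar u)+Ch^{2\gamma}\le Ch^{2\gamma}.\end{aligned}$$
Since $|\hat u_h-u_h|\le Ch^{2\gamma}$, the proof is complete. □

**Remark 2.** The growth condition holds at the solution of (P) whenever $f$ is affine in $y$ and $\ell-\nu u^2/2$ is convex in $(y,u)$.

Two parts of (H) can also be checked on the data. If $y_\beta<b$ on $S$, then $Z\cap S=\emptyset$. Moreover, (23) shows that $\bar u\ge\partial_nb$ at the contact points on the faces. Hence the lower control bound is inactive there if $\alpha<\partial_nb$.

**Remark 3.** We have not proved uniform convergence at contact points on $S$, or at contact points where a control bound is active. We do not claim that the order in Theorem 4 is optimal.
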